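# Information Criteria for Kernel Support Vector Machines in Diverging Model Spaces: Optimal Signal Strength and a Sharp Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang et al. (2016) obtained a consistent information criterion for the linear support vector machine and left the Gaussian kernel open. We solve this problem, taking as target the features on which the Bayes rule itself depends. We first give a criterion that recovers these features among exponentially many candidates, and prove that the signal strength it requires is minimax optimal up to subpolynomial factors. We then determine exactly when smoothness assumptions can be dropped. Suppose that the label noise is at most $\rho$ and that the dependence among features is bounded by a density ratio $\kappa$. A selector that is consistent for every such distribution exists if and only if $\rho<1/(\kappa+2)$, which is $1/3$ for independent features. Below this threshold, one criterion based on the slack variables is consistent without any smoothness and attains the optimal rate for every degree of smoothness. At and above the threshold, no method has either property. The threshold for consistency is also found when the noise is bounded only on average.

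**Keywords:** Diverging Model Spaces, Feature Selection, Gaussian Kernel, Information Criterion, Minimax Rate, Support Vector Machines

## 1. Introduction

We study feature selection in binary classification with nonlinear support vector machines (SVMs). When the number of features $p$ far exceeds the sample size $n$, one hopes that the best possible classifier uses only a few of them, and the aim is to find those few. A linear SVM need not reveal them. If the label is the sign of a product of two independent symmetric features, the linear hinge risk is minimized at zero. Regression methods answer a different question, because a feature may change the class probabilities without ever changing the optimal decision. Our goal is to recover the features of the Bayes rule, and to determine when this is possible.

Feature selection for kernel machines has a long history, including the recursive elimination of Guyon et al. (2002). Nilsson et al. (2007) and Györfi and Walk (2017) studied relevance to the Bayes rule in fixed dimension. Dasgupta et al. (2019) proved consistency of a risk-based elimination method in moderately high dimensions, with a stopping threshold that involves the true signal strength. He et al. (2018) and Kang and Shin (2021) select features through estimated gradients of a smooth target. For regression with a known design density, Comminges and Dalalyan (2012) found tight conditions for consistent selection. On the negative side, conditional independence cannot be tested without assumptions, either uniformly (Shah and Peters, 2020) or pointwise (Sutherland, 2026). The usual remedies are to assume smoothness or to know the distribution of the features (Candès et al., 2018).

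Claeskens et al. (2008) introduced an information criterion that adds a size penalty to the sum of the SVM slack variables. Zhang et al. (2016) proved that a modification of it recovers the support of the best linear hinge classifier when $\log p$ grows more slowly than a power of $n$ below $1/5$. They pointed out that the Gaussian kernel, whose function space is infinite dimensional, calls for a new notion of model size.

In this paper we supply such a notion and prove two main results.

1. **The minimal signal.** Suppose the Bayes rule uses $q$ features, with Tsybakov exponent $\alpha$ and boundary exponent $b$. Up to subpolynomial factors, the smallest gain in risk at which these features can be identified is
$$
n^{-\theta b/(b+\theta q)}+(\log p/n)^{\theta},\qquad \theta=\frac{1+\alpha}{2+\alpha}.
$$
Our first criterion attains this rate under arbitrary dependence among the features.
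2. **The noise threshold.** Under bounded dependence, low label noise can replace both smoothness and knowledge of the feature distribution. We find the exact noise level at which it ceases to do so, and our second criterion works at every lower level.

To our knowledge, neither the minimal signal nor the threshold was known for any method.

Section 2 defines the criteria and Section 3 states the theory. Section 4 contains a discussion, and all proofs are in Appendix A.

## 2. Kernel support vector machine information criteria

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in[0,1]^p\times\{-1,1\}$, where $p\ge2$. For convenience, $n\ge4$ is even. Put $m(x)=\mathbb E(Y\mid X=x)$ and $R(f)=\mathbb E(1-Yf(X))_+$. For $S\subseteq[p]=\{1,\dots,p\}$, the smallest hinge risk of a function of $X_S$ is
$$
R_S=1-\mathbb E|\mathbb E(Y\mid X_S)|,
$$
which is twice the Bayes error based on $X_S$. Write $R^*=R_{[p]}$.

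The true model $S^*$ is the set of smallest size with $R_{S^*}=R^*$. We assume that it is unique and that $1\le|S^*|\le q$. Neither criterion uses $q$. There is a Bayes rule $f^*$, with values $\pm1$ and $mf^*=|m|$ almost surely, that depends only on $x_{S^*}$. The function $m$ may depend on all $p$ features. The *signal strength* is
$$
\Delta=\min\{R_S-R^*:\ |S|\le|S^*|,\ S\ne S^*\}>0 .
$$

For nonempty $S$ and $0<\sigma\le1$, let $H_{S,\sigma}$ be the reproducing kernel Hilbert space of $\exp\{-\|x_S-x_S'\|^2/(2\sigma^2)\}$, with norm $\|\cdot\|_H$. As in Claeskens et al. (2008), we fix the cost parameter at one:
$$
\hat f_{S,\sigma}=\arg\min_{f\in H_{S,\sigma}}\Big\{\sum_{i=1}^n(1-Y_if(X_i))_++\tfrac12\|f\|_H^2\Big\}. \tag{1}
$$
Let $\xi_i(S,\sigma)=(1-Y_i\hat f_{S,\sigma}(X_i))_+$ be the slack variables, and let $\bar f_{S,\sigma}$ be $\hat f_{S,\sigma}$ clipped to $[-1,1]$.

We define the *size* and the *complexity* of the model $(S,\sigma)$ by
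$$
d(S,\sigma)=(8\log n/\sigma)^{|S|},\qquad D(S,\sigma)=d(S,\sigma)\log n+|S|\log p .
$$
We will see that $d(S,\sigma)$ coefficients describe every possible solution of (1) to accuracy $1/n$.

Given $\theta\in[1/2,1]$ and $b>0$, put
$$
\sigma_s=n^{-\theta/(b+\theta s)},\qquad \epsilon_s=\{D(S,\sigma_s)/n\}^\theta\quad\text{for }|S|=s .
$$
Let $L_n\to\infty$, arbitrarily slowly. The first criterion is
$$
\mathrm{SVMIC}_K(S)=\sum_{i=1}^n\xi_i(S,\sigma_{|S|})+L_n\,|S|\,n\epsilon_{|S|}. \tag{2}
$$
Let $\hat S_K$ minimize (2) over all nonempty $S$. No upper bound on $|S|$ is imposed.

The second criterion uses neither $\theta$ nor $b$. Pair the observations as $(1,2),(3,4),\dots$, and let $X_i^{(j)}$ be $X_i$ with its $j$th coordinate replaced by that of its partner. Without refitting, compute
$$
\bar\xi_i=1-Y_i\bar f_{S,\sigma}(X_i),\qquad \bar\xi_i^{(j)}=1-Y_i\bar f_{S,\sigma}(X_i^{(j)}).
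$$
For a constant $\gamma\in(0,1)$ and $j\in S$, define
$$
\mathrm{SVMIC}_A(j;S,\sigma)=\sum_{i=1}^n(\bar\xi_i-\bar\xi_i^{(j)})+\gamma\sum_{i=1}^n|\bar\xi_i-\bar\xi_i^{(j)}|+L_nD(S,\sigma). \tag{3}
$$
Let $\hat S_A$ be the set of $j$ for which (3) is negative for some $S\ni j$ and some $\sigma\in\Sigma_n=\{2^{-k}:0\le k\le\log_2n\}$.

The first sum in (3) is, up to sign, the permutation importance of Breiman (2001). By itself it is unreliable for dependent features (Hooker et al., 2021). The second sum charges feature $j$ for every prediction that it changes, and this charge makes the criterion valid without smoothness.

## 3. Theoretical results

### 3.1 Notations and conditions

Let $X^{(j)}$ be $X$ with its $j$th coordinate replaced by a copy independent of $(X,Y)$. Call feature $j$ *pivotal* on the event $f^*(X)\ne f^*(X^{(j)})$. For $u\in[0,1]^{S^*}$, let $\tau(u)$ be the Euclidean distance from $u$ to the part of the cube where $f^*\neq f^*(u)$. Each result uses only the conditions that it names.

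**(A1)** For some $\alpha\in[0,\infty)$ and $c_1>1$, $\Pr(|m(X)|\le t)\le(c_1t)^\alpha$ for all $t>0$. The case $\alpha=\infty$ means that $|m(X)|\ge1/c_1$. We set $\theta=(1+\alpha)/(2+\alpha)$, and $\theta=1$ if $\alpha=\infty$.

**(A2)** For some $b>0$, $c_2\ge12$ and some version of $f^*$, $\mathbb E[|m(X)|\mathbf 1\{\tau(X_{S^*})\le t\}]\le(c_2t)^b$ for all $t>0$.

**(A3)** For some $\kappa\ge1$ and every $j$, the law of $X$ has a density $r_j$ with respect to the law of $X^{(j)}$, and $r_j(x)\le\kappa r_j(x')$ whenever $x$ and $x'$ differ only in coordinate $j$.

**(A4)** For some $0\le\rho_1\le\rho\le1/2$, almost surely $|m(X)|\ge1-2\rho$ and $\mathbb E(Y\mid X_{S^*})\neq0$, and
$$
\Pr(Y\ne f^*(X)\mid j\text{ is pivotal})\le\rho_1\quad\text{for all }j\in S^*.
$$

Condition (A1) is the noise condition of Tsybakov (2004), and it always holds with $\alpha=0$. Condition (A2) is the margin-noise condition of Steinwart and Christmann (2008, Chapter 8), and it is our only smoothness assumption. It holds with $b=1$ if $X_{S^*}$ has a bounded density and the Bayes boundary is piecewise smooth.

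Condition (A3) holds with $\kappa=1$ for independent features with arbitrary marginals. It holds with $\kappa=e^{4M}$, whatever $p$ is, for a pairwise Markov field whose potentials at each site have sup norms summing to at most $M$. It resembles the odds bound in the sensitivity analysis of Rosenbaum (2002). Since $r_j$ averages to one over $x_j$, it implies $1/\kappa\le r_j\le\kappa$ almost everywhere.

In (A4), $\rho$ bounds the label noise everywhere, and $\rho_1$ bounds its average where a relevant feature matters. For $\rho_1=\rho<1/2$, (A4) is just the bounded noise condition $|m|\ge1-2\rho$. For $\rho=1/2$, the function $m$ may cross zero continuously.

For $f$ with values in $[-1,1]$, put $\nabla_jf=f(X)-f(X^{(j)})$ and
$$
\mathcal E(f)=\mathbb E[Y(f^*-f)(X)],\qquad I_j(f)=\mathbb E|\nabla_jf|,\qquad G_j(f)=\mathbb E[Y\nabla_jf]-\gamma I_j(f).
$$
Then $\mathcal E(f)=R(f)-R^*=\mathbb E[|m||f-f^*|]$. Expectations involving a fitted function are over a new observation. The sample versions are denoted by $\mathcal E_n$ and $G_{n,j}$. Thus (3) equals $L_nD(S,\sigma)-nG_{n,j}(\bar f_{S,\sigma})$.

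### 3.2 Consistency of $\mathrm{SVMIC}_K$ for a diverging $p$

Comparison with $f=0$ in (1) gives $\|\hat f_{S,\sigma}\|_H^2\le2n$. Let $\mathcal F(S,\sigma)$ consist of the clipped versions of all functions in this ball.

The first three lemmas use standard tools: entropy bounds for Gaussian kernels (Kühn, 2011), approximation by convolution (Steinwart and Christmann, 2008) and variance bounds for the hinge loss (Blanchard et al., 2008). We prove them in full because the constants must be uniform over the model space.

**Lemma 1** *Fix a deterministic collection of models $(S,\sigma)$ with at most $n$ bandwidths for each $S$. There is a universal constant $C_0$ such that, with probability at least $1-1/n$, for all these models, all $f\in\mathcal F(S,\sigma)$ and all $j\in S$,*
$$
|\mathcal E_n(f)-\mathcal E(f)|\le C_0\Big\{\sqrt{\mathbb E|f-f^*|\,D/n}+D/n\Big\}, \tag{4}
$$
$$
|G_{n,j}(f)-G_j(f)|\le C_0\Big\{\sqrt{I_j(f)\,D/n}+D/n\Big\}, \tag{5}
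$$
*where $D=D(S,\sigma)$.*

Unlike in the linear case, even the true model has an approximation error. Define
$$
a(\sigma)=\inf\{\mathcal E(f):\ f\in H_{S^*,\sigma},\ |f|\le1,\ \|f\|_H^2\le(2/\sigma)^{|S^*|}\}.
$$

**Lemma 2** *For every distribution, $a(\sigma)\to0$ as $\sigma\to0$. Under (A2), $a(\sigma)\le C|S^*|^{b/2}\sigma^b$, where $C$ depends only on $b$ and $c_2$.*

Write $\hat{\mathcal E}(S,\sigma)=n^{-1}\sum_i\{\xi_i(S,\sigma)-(1-Y_if^*(X_i))\}$.

**Lemma 3** *Under (A1), there is $C_1=C_1(\alpha,c_1)$ such that, on the event of Lemma 1 and for the models in the collection,*
$$
\hat{\mathcal E}(S,\sigma)\ge\tfrac12\mathcal E(\bar f_{S,\sigma})-C_1\{D(S,\sigma)/n\}^\theta,\qquad
\hat{\mathcal E}(S^*,\sigma)\le\tfrac32a(\sigma)+C_1\{D(S^*,\sigma)/n\}^\theta .
$$

These bounds exclude overfitted and underfitted models simultaneously.

**Theorem 4** *Assume (A1) and (A2). There is $L_0=L_0(\alpha,b,c_1,c_2)$ such that, if $L_n\ge L_0$ and $\Delta\ge4qL_n\epsilon_q$, then*
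$$
\Pr(\hat S_K=S^*)\ge1-1/n .
$$

The theorem holds for every $n$, $p$ and $q\le p$. For fixed $q$,
$$
\epsilon_q=O\big\{(\log n)^{q+1}n^{-\theta b/(b+\theta q)}+(\log p/n)^\theta\big\}. \tag{6}
$$
A fixed signal is therefore recovered whenever $\log p=o(n)$, provided $L_n$ grows slowly enough. Conditions (A1) and (A2) remain true when $\alpha$ and $b$ are decreased, so conservative values may be used at the price of a slower rate.

### 3.3 Optimality of the signal condition

From now on $q$ is fixed. A *selector* is any possibly randomized map from samples to subsets of $[p]$. Let $\mathcal P(\alpha,b)$ be the class of distributions that satisfy (A1), (A2) and $1\le|S^*|\le q$, with $c_1$ and $c_2$ fixed.

**Theorem 5** *Let $q\ge2$, $p\ge q$ and $\log p\le n$. There are constants $c,C>0$, not depending on $n$ or $p$, with the following property. Put $\ell_n=(\log n)^4$ if $\alpha<\infty$, put $\ell_n=\exp(C\sqrt{\log n})$ if $\alpha=\infty$, and let*
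$$
\underline\Delta_n=c\big\{\ell_n^{-1}n^{-\theta b/(b+\theta q)}+(\log p/n)^\theta\big\}.
$$
*Then*
$$
\liminf_{n\to\infty}\ \inf_{\hat S}\ \sup_{P\in\mathcal P(\alpha,b):\,\Delta\ge\underline\Delta_n}P(\hat S\ne S^*)\ge\tfrac12 .
$$
*The bound is attained on distributions with independent features, and it holds even if the law of $X$ is given to the selector.*

So $\mathrm{SVMIC}_K$ is optimal among all selectors, up to subpolynomial factors in the first term and the factor $L_n$ in the second.

Up to logarithms, the first term is the known learning rate of a Gaussian SVM that is told $S^*$ in advance (Steinwart and Christmann, 2008; Hamm and Steinwart, 2021). Naming the features of the Bayes rule thus requires a signal as large as the error made in learning the whole rule. Regression is different: there, selection is possible at a testing rate, which is faster than the estimation rate (Comminges and Dalalyan, 2012).

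The difference comes from features that affect the size of $m$ but not its sign. Our proof matches moments, following Lepski et al. (1999) and the work of Juditsky and Nemirovski (2002) on testing positivity. For a related use of Chebyshev polynomials, see Wu and Yang (2019).

### 3.4 Selection without smoothness

The penalty in (2) must dominate the approximation error, which can vanish arbitrarily slowly without (A2). Criterion (3) avoids this difficulty through an inequality that holds for every classifier, however poorly it fits. Put
$$
\omega=\frac{\kappa-1+2\rho}{\kappa+1}.
$$

**Lemma 6** *Assume (A3) and $|m(X)|\ge1-2\rho$. For every $j\notin S^*$ and every measurable $f:[0,1]^p\to[-1,1]$,*
$$
\mathbb E[Y\nabla_jf]\le\omega I_j(f).
$$

To interpret the lemma, take independent features and a classifier with values $\pm1$. Consider the occasions on which resampling feature $j$ flips the prediction. If $j$ is irrelevant, the classifier agrees with the Bayes rule on half of these occasions, so its accuracy on them is at most $(1+\rho)/2$. If $j$ is relevant and the classifier is the Bayes rule, its accuracy on them is at least $1-\rho$. The two ranges are disjoint exactly when $\rho<1/3$.

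**Lemma 7** *Assume (A3), (A4) and $\omega<\gamma<1-2\rho_1$. There is $C_2=C_2(\kappa,\rho,\rho_1,\gamma)$ such that, if $L_n\ge C_2$, the following hold on the event of Lemma 1 for the bandwidths $\Sigma_n$.*

*(a) $\hat S_A\subseteq S^*$.*

*(b) A feature $j\in S^*$ belongs to $\hat S_A$ if, for some $\sigma\in\Sigma_n$,*
$$
R_{S^*\setminus\{j\}}-R^*>C_2\big\{\mathbb E|\bar f_{S^*,\sigma}-f^*|+L_nD(S^*,\sigma)/n\big\}.
$$

Part (a) bounds the probability of any false selection by $1/n$, with no condition on smoothness, sparsity or dimension. A suitable $\gamma$ exists exactly when $(\kappa+1)\rho_1+\rho<1$. The next theorem shows that no selector can go further.

**Theorem 8** *Fix $\kappa\ge1$ and $0\le\rho_1\le\rho\le1/2$.*

*(i) Suppose $(\kappa+1)\rho_1+\rho<1$, and take $\gamma\in(\omega,1-2\rho_1)$. Consider any sequence of distributions satisfying (A3) and (A4) in which the law of $(X_{S^*},Y)$ does not depend on $n$. If $L_n\{(\log n)^{q+1}+\log p\}=o(n)$, then $\Pr(\hat S_A=S^*)\to1$.*

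*(ii) Suppose $(\kappa+1)\rho_1+\rho\ge1$. For every sequence of selectors $\hat S_n$, there is a single distribution with $p=2$, satisfying (A3) and (A4), under which $\Pr(\hat S_n=S^*)$ does not tend to one.*

The main special cases of the condition for consistency are as follows.

| | Independent features | Dependence at most $\kappa$ |
|---|---|---|
| Bounded noise ($\rho_1=\rho$) | $\rho<1/3$ | $\rho<1/(\kappa+2)$ |
| No pointwise bound ($\rho=1/2$) | $\rho_1<1/4$ | $\rho_1<1/(2\kappa+2)$ |

Under bounded noise, the same threshold decides whether the optimal rate can be attained without knowing $b$. Fix $0<\rho<1/2$ and $q\ge2$. Let $\mathcal Q(b)$ consist of the distributions in $\mathcal P(\infty,b)$, with $c_1=1/(1-2\rho)$, that satisfy (A3). The lower bound of Theorem 5 applies to $\mathcal Q(b)$, because it uses independent features.

**Theorem 9** *(i) Suppose $\rho<1/(\kappa+2)$, and take $\gamma=\kappa/(\kappa+2)$. For every $b>0$ there is $C$ such that, for all large $n$, $P(\hat S_A=S^*)\ge1-1/n$ for every $P\in\mathcal Q(b)$ with*
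$$
\Delta\ge CL_n\big\{(\log n)^{q+1}n^{-b/(b+q)}+\log p/n\big\}.
$$

*(ii) Suppose $\rho\ge1/(\kappa+2)$ and $0<b_0\le1$. Let $\hat S_n$ be uniformly consistent on $\{P\in\mathcal Q(b_0):\Delta\ge1/2\}$. Then there are $Q_n\in\bigcap_{b>0}\mathcal Q(b)$, with $\Delta\ge\omega n^{-3b_0}$ for large $n$, such that $Q_n(\hat S_n=S^*)\to0$.*

The selector in (i) uses none of $b$, $q$, $\rho$ and $\Delta$. Taking $3b_0<b/(b+q)$ in (ii) shows that, at and above the threshold, no selector attains the optimal rates for both $b_0$ and $b$, even for fixed $p$. In particular, the dependence of (2) on $b$ cannot be removed in the generality of Theorem 4.

## 4. Discussion

With a suitable definition of model size, the sum of slack variables yields a nearly minimax selector for the features of the Bayes rule. A further penalty on the predictions that a feature changes removes the need for smoothness, in exactly the range of noise levels where any method can do so.

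Several issues remain. The first terms of the upper and lower bounds differ by a polylogarithmic factor when $\alpha<\infty$, and by $\exp\{O(\sqrt{\log n})\}$ when $\alpha=\infty$. The lower bound does not cover $q=1$ or noiseless labels. We have not determined the best adaptive rates above the threshold, and we report no numerical experiments.

As defined, both criteria search over all subsets. Since Lemma 1 is uniform, their guarantees continue to hold on any data-dependent list of subsets that contains $S^*$, such as a solution path. Lemma 7(a) holds for any list at all. Producing a short list that contains $S^*$ is a separate computational problem.

## Appendix A.

### Proof of Lemma 1

If $D\ge n$, both inequalities hold with $C_0=8$. Suppose $D<n$, so that $s=|S|\le n$, and write $d=d(S,\sigma)$.

*Step 1: a net.* Partition $[0,1]^s$ into $\lceil1/\sigma\rceil^s$ cubes of side at most $\sigma$. On a cube with center $z$, put $w=(x-z)/\sigma$, so that $|w_l|\le1/2$. For multi-indices $\nu$, let
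$$
e_\nu(x)=e^{-\|w\|^2/2}\,w^\nu/\sqrt{\nu!}.
$$
The kernel equals $\sum_\nu e_\nu(x)e_\nu(x')$. Hence every $f$ with $\|f\|_H^2\le2n$ has an expansion $\sum a_\nu e_\nu$ with $\sum a_\nu^2\le2n$.

The numbers $e_\nu(x)^2$ form the joint mass function of independent Poisson variables with means $w_l^2\le1/4$. With $\ell=\lceil3\log n\rceil$, it follows that
$$
\sum_{\nu:\,\max_l\nu_l\ge\ell}e_\nu(x)^2\le\frac{s\,4^{-\ell}}{\ell!}\le\frac1{8n^3}.
$$
By the Cauchy–Schwarz inequality, dropping these terms changes $f$ by at most $1/(2n)$ on the cube.

The remaining $\ell^s$ coefficients lie in a Euclidean ball of radius $\sqrt{2n}$. This ball has a $1/(2n)$-net with at most $(1+4n\sqrt{2n})^{\ell^s}\le n^{4\ell^s}$ points. Since $\sum e_\nu^2=1$, passing to the net changes $f$ by at most a further $1/(2n)$.

Now combine the cubes and clip. As $(\lceil1/\sigma\rceil\ell)^s\le d$, we obtain at most $n^{4d}$ functions with values in $[-1,1]$ that approximate $\mathcal F(S,\sigma)$ within $1/n$ in the sup norm.

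*Step 2: concentration.* For $N$ independent copies of a variable $Z$ with $|Z|\le4$, Bernstein's inequality gives
$$
|\bar Z-\mathbb EZ|\le\sqrt{2t\,\mathbb EZ^2/N}+6t/N
$$
with probability at least $1-2e^{-t}$. For (4), take $N=n$ and $Z=Y(f^*-f)(X)$, so that $\mathbb EZ^2\le2\mathbb E|f-f^*|$. For (5), take $N=n/2$ and let $Z$ be the average of the two summands of $G_{n,j}$ from one pair, so that $\mathbb EZ^2\le8I_j(f)$.

Apply these bounds with $t=10D$ to every net function and every $j\in S$. There are at most $np^s$ models with $|S|=s$, and each has $d\ge8^s$. The total failure probability is therefore at most
$$
\sum_{s\ge1}2n(1+s)\,n^{-6\cdot8^s}\le1/n .
$$
Replacing $f$ by its net approximation changes each of $\mathcal E$, $\mathcal E_n$, $G_j$, $G_{n,j}$, $I_j$ and $\mathbb E|f-f^*|$ by at most $4/n$. Since $D\ge1$, this is absorbed in $C_0$. ∎

### Proof of Lemma 2

Let $k=|S^*|$, and let $g:\mathbb R^k\to[-1,1]$ vanish outside $[-1,2]^k$. Put $g_\sigma(u)=\mathbb Eg(u+\sigma Z)$, where $Z$ is standard normal in $\mathbb R^k$. Then $|g_\sigma|\le1$. The kernel has Fourier transform $(2\pi\sigma^2)^{k/2}e^{-\sigma^2\|t\|^2/2}$, so
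$$
\|g_\sigma\|_H^2=\frac{(2\pi\sigma^2)^{-k/2}}{(2\pi)^{k}}\int|\hat g(t)|^2e^{-\sigma^2\|t\|^2/2}\,dt\le(2\pi\sigma^2)^{-k/2}3^k\le(2/\sigma)^k .
$$
Thus $a(\sigma)\le\mathcal E(g_\sigma)$.

For the first claim, choose a continuous $g$ with $\mathbb E|g-f^*|$ arbitrarily small, and note that $g_\sigma\to g$ uniformly.

For the second claim, take $g=f^*\circ\Pi$ on $[-1,2]^k$, where $\Pi$ is the projection onto $[0,1]^k$. Since $\Pi$ is 1-Lipschitz, $g(u+\sigma Z)=f^*(u)$ whenever $u\in[0,1]^k$ and $\sigma\|Z\|<\min\{\tau(u),1\}$. Condition (A2) remains true with $\min\{\tau,1\}$ in place of $\tau$, because $c_2\geq1$. By Fubini's theorem,
$$
\mathcal E(g_\sigma)\le2\,\mathbb E(c_2\sigma\|Z\|)^b\le Ck^{b/2}\sigma^b. \qquad∎
$$

### Proof of Lemma 3

For $\alpha<\infty$ and $t>0$, (A1) gives $\mathbb E|f-f^*|\le\mathcal E(f)/t+2(c_1t)^\alpha$. Optimizing in $t$ yields
$$
\mathbb E|f-f^*|\le C\,\mathcal E(f)^{\alpha/(1+\alpha)}.
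$$
For $\alpha=\infty$ the same bound holds with exponent one. By (4) and Young's inequality,
$$
|\mathcal E_n(f)-\mathcal E(f)|\le\tfrac12\mathcal E(f)+C(D/n)^\theta \tag{7}
$$
when $D\le n$. When $D>n$, (7) is trivial.

The first claim follows from (7) and the inequality $\xi_i(S,\sigma)\ge1-Y_i\bar f_{S,\sigma}(X_i)$.

The second claim is trivial if $D=D(S^*,\sigma)>n$, because $\sum_i\xi_i\le n$. Otherwise, every $f$ in the definition of $a(\sigma)$ has $\|f\|_H^2\le D\le n$ and belongs to $\mathcal F(S^*,\sigma)$. By (1), $\hat{\mathcal E}(S^*,\sigma)\le\mathcal E_n(f)+D/n$. Apply (7) and take the infimum over $f$. ∎

### Proof of Theorem 4

Work on the event of Lemma 1 for the models $(S,\sigma_{|S|})$, and let $k=|S^*|$. The sequence $\epsilon_s$ is increasing, because $\sigma_s^{-s}=n^{\theta s/(b+\theta s)}$ is increasing. Also
$$
\sigma_k^b=(\sigma_k^{-k}/n)^\theta\le8^{-k/2}\epsilon_k ,
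$$
so Lemma 2 gives $a(\sigma_k)\le C\epsilon_k$ with $C$ independent of $k$.

For $|S|=s$, we have $\mathcal E(\bar f_{S,\sigma_s})\ge R_S-R^*$. Lemma 3 then gives a constant $C'=C'(\alpha,b,c_1,c_2)$ with
$$
\frac{\mathrm{SVMIC}_K(S)-\mathrm{SVMIC}_K(S^*)}{n}\ge\frac{R_S-R^*}2-C'(\epsilon_s+\epsilon_k)+L_n(s\epsilon_s-k\epsilon_k).
$$
Take $L_0=2C'+1$. If $s>k$, the right side is at least $(L_n-2C')\epsilon_s>0$. If $s\le k$ and $S\neq S^*$, it is at least $\Delta/2-(2C'+kL_n)\epsilon_k>0$. ∎

### Proof of Theorem 5

We use the following objects here and in the remaining lower bounds. Let $J_-=[1/2,2/3]$ and $J_+=[5/6,1]$, and put $\chi(v)=\pm1$ for $v\in J_\pm$. Let $\mu_0$ be the uniform law on $J_-\cup J_+$. Define
$$
T_N=\bigcup_{l=0}^{N-1}\Big[\frac{2l}{6N},\frac{2l+1}{6N}\Big]\subset[0,1/3],\qquad \mu_{w,N}=w\,\mathrm{Unif}(T_N)+(1-w)\mu_0 .
$$
Off the support of $X_{S^*}$, we give $f^*$ its value at a nearest support point. At a support point, $\tau$ is then at least half the distance to the support points of the opposite class. We also use the identity
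$$
R_{[p]\setminus\{j\}}-R^*=2\,\mathbb E\min\{\mathbb E(m_+\mid X_{-j}),\ \mathbb E(m_-\mid X_{-j})\}, \tag{8}
$$
where $m_\pm$ are the positive and negative parts of $m$. The minimum of (8) over $j\in S^*$ is a lower bound for $\Delta$.

It suffices to treat, for each $n$, the larger of the two terms in $\underline\Delta_n$. Steps 1–4 handle the first term and Step 5 the second.

*Step 1: matching moments.* Let $A>1$ and let $K\ge1$ be an integer. We construct probability measures $\nu_0$ on $[1,A]$ and $\nu_1$ on $\{-1\}\cup[1,A]$ that have the same first $K$ moments and satisfy
$$
\pi_1:=\nu_1(\{-1\})\ge\exp\{-K\sqrt{8/(A-1)}\}. \tag{9}
$$
Transport the Chebyshev polynomial of degree $K$ to $[1,A]$, and let $t_0<\dots<t_K$ be its extremal points. Lagrange interpolation gives weights $\lambda_i$ such that $g(-1)=\sum\lambda_ig(t_i)$ for every polynomial $g$ of degree at most $K$. These weights sum to one and alternate in sign. Taking $g$ to be the Chebyshev polynomial gives
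$$
\sum_i|\lambda_i|=\cosh\Big\{K\,\mathrm{arccosh}\Big(1+\frac4{A-1}\Big)\Big\}\le\exp\{K\sqrt{8/(A-1)}\}.
$$
Let $\Lambda=\sum(\lambda_i)_+$. Let $\nu_0$ put mass $(\lambda_i)_+/\Lambda$ at $t_i$. Let $\nu_1$ put mass $(\lambda_i)_-/\Lambda$ at $t_i$ and mass $1/\Lambda$ at $-1$. These measures have the required properties.

*Step 2: two priors.* Let the features be independent. The first $q$ have law $\mu_{w,N}$ and the others have law $\mu_0$, where $W=w^q\le2^{-q}$. Put $m_0(x)=-1$ if $x_1,\dots,x_{q-1}\in J_-$, and $m_0(x)=1$ otherwise.

The region $\{x_{[q]}\in T_N^q\}$ has probability $W$ and consists of $N^q$ cells. Outside it, set $m=m_0$. On cell $k$, set $m=\delta u_k$, where the $u_k$ are drawn independently from $\nu_0$ (the null prior) or from $\nu_1$ (the alternative prior). We will choose the parameters so that
$$
A\delta\le1,\qquad WA\delta\le N^{-b},\qquad W\le\delta^\alpha\ \text{ if }\alpha<\infty,\qquad \delta=1/c_1\ \text{ if }\alpha=\infty. \tag{10}
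$$

Condition (A1) then holds, since $|m|\ge\delta$ on the cells and $|m|=1$ elsewhere. For (A2), note that $\tau\ge1/(12N)$ on the cells and $\tau\ge1/12$ on the rest of the support. The left side of (A2) therefore vanishes for $t<1/(12N)$. It is at most $WA\delta\le(12t)^b$ for $1/(12N)\le t<1/12$, and at most $1\le(12t)^b$ for larger $t$.

For $j<q$, (8) is at least $2\cdot4^{1-q}$. To see this, restrict to the event that the other coordinates in $[q-1]$ lie in $J_-$. Under the null prior, $m_0$ is a Bayes rule, so $S^*=[q-1]$.

Under the alternative prior, (8) for $j=q$ is at least $2\delta W\hat\pi$, where $\hat\pi$ is the fraction of cells with $u_k=-1$. Indeed, when $x_1,\dots,x_{q-1}\in T_N$, we have $\mathbb E(m_+\mid X_{-q})\ge1/2\ge\mathbb E(m_-\mid X_{-q})$. If $N^q\pi_1\to\infty$, Chebyshev's inequality shows that, with prior probability tending to one,
$$
S^*=[q]\quad\text{and}\quad\Delta\ge\min\{\pi_1W\delta,\ 2\cdot4^{1-q}\}.
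$$

*Step 3: distance between the mixtures.* Condition on $X_1,\dots,X_n$. Under each mixture, labels in different cells are independent, and labels outside the cells are the same under both mixtures. In a cell with $n_k$ observations, the labels have the following density with respect to uniform signs:
$$
\int\prod_{i=1}^{n_k}(1+\delta uy_i)\,d\nu(u)=\sum_{B\subseteq[n_k]}\delta^{|B|}\int u^{|B|}d\nu(u)\prod_{i\in B}y_i ,\qquad \nu\in\{\nu_0,\nu_1\}.
$$
The products $\prod_{i\in B}y_i$ are orthonormal. The $r$th moments of $\nu_0$ and $\nu_1$ agree for $r\le K$ and differ by at most $2A^r$ otherwise. The total variation distance in this cell is thus at most
$$
\Big\{\sum_{r>K}\binom{n_k}{r}(A\delta)^{2r}\Big\}^{1/2}.
$$
We have $\mathbb E\binom{n_k}r\le(nWN^{-q})^r/r!$. Put $z=nWN^{-q}A^2\delta^2$. If $z\le1$, summing over cells and applying Jensen's inequality bounds the total variation distance between the mixtures by
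$$
N^q\{2z^{K+1}/(K+1)!\}^{1/2}. \tag{11}
$$

*Step 4: the parameters.* If $\alpha<\infty$, take
$$
K=\lceil\log n\rceil,\quad A=K^2+1,\quad N=\lceil(nA)^{\theta/(b+\theta q)}\rceil,\quad \delta^{1+\alpha}=A^{-1}N^{-b},\quad W=2^{-q}\delta^\alpha .
$$
Then (10) holds for large $n$, and $z\le nAN^{-(b+\theta q)/\theta}\le1$. Since $(K+1)!$ outgrows every power of $n$, (11) tends to zero. By (9), $\pi_1\ge e^{-\sqrt8}$, so
$$
\pi_1W\delta\ge cA^{-2}n^{-\theta b/(b+\theta q)}.
$$

If $\alpha=\infty$, take
$$
K=\lceil\sqrt{\log n}\,\rceil,\quad A=c_1,\quad \delta=1/c_1,\quad N=\lceil(ne^{3K})^{1/(b+q)}\rceil,\quad W=2^{-q}N^{-b}.
$$
Then (10) holds and $z\le e^{-3K}$. Since $N^q\le n$ for large $n$, (11) is $O(n^{-1/2})$. By (9),
$$
\pi_1W\delta\ge e^{-C\sqrt{\log n}}\,n^{-b/(b+q)}.
$$

In both cases $N^q\pi_1\to\infty$. The two priors have different true models and asymptotically indistinguishable mixtures. Every selector therefore has maximal error probability at least $1/2-o(1)$.

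*Step 5: the term in $\log p$.* When this term is the larger one, $p\to\infty$. Take
$$
\delta=(\log p/n)^{1/(2+\alpha)},\qquad W=2^{-q}(\log p/n)^{\alpha/(2+\alpha)},
$$
with the limiting values if $\alpha=\infty$. Let the features be independent. The first $q-1$ have law $\mu_{w,1}$, where $w^{q-1}=W$, and the others have law $\mu_0$.

For $q\le j\le p$, define $P_j$ by $m(x)=\delta\chi(x_j)$ on $B=\{x_1,\dots,x_{q-1}\in T_1\}$ and $m=m_0$ elsewhere. As in Step 2, $P_j\in\mathcal P(\alpha,b)$, its true model is $[q-1]\cup\{j\}$, and
$$
\Delta\ge\min\{W\delta,\ 2\cdot4^{1-q}\}\ge c(\log p/n)^\theta .
$$
Let $P_0$ have $m=0$ on $B$ and $m=m_0$ elsewhere. Then $\mathrm{KL}(P_j^n\|P_0^n)\le nW\delta^2\le\frac14\log p$. By Fano's inequality, the maximal error probability is at least
$$
1-\frac{\frac14\log p+\log2}{\log(p-q+1)}=\frac34-o(1). \qquad∎
$$

### Proof of Lemma 6

Write $x=(u,v)$ with $v=x_j$, and put $h=1-2\rho$. Below, $u$, $v$ and $v'$ are integrated against the product of their marginal laws. Let $m,r,f$ denote the values of $m,r_j,f$ at $(u,v)$, and let $m',r',f'$ denote their values at $(u,v')$. Symmetrizing in $v$ and $v'$ gives
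$$
\mathbb E[Y\nabla_jf]=\tfrac12\int(mr-m'r')(f-f'),\qquad I_j(f)=\tfrac12\int(r+r')|f-f'| .
$$
Since $r_j\ge1/\kappa$, almost sure statements about $X$ also hold under the product law. As $j\notin S^*$, both $mf^*(u)$ and $m'f^*(u)$ lie in $[h,1]$.

By symmetry, suppose that $|m|r\ge|m'|r'$. Then
$$
\frac{|mr-m'r'|}{r+r'}\le\frac{r-hr'}{r+r'}\le\frac{\kappa-h}{\kappa+1}=\omega ,
$$
because $(t-h)/(t+1)$ is increasing in $t$ and $r/r'\le\kappa$. ∎

### Proof of Lemma 7

(a) Let $j\in S\setminus S^*$ and $f\in\mathcal F(S,\sigma)$. By Lemma 6 and (5),
$$
G_{n,j}(f)\le-(\gamma-\omega)I_j(f)+C_0\sqrt{I_j(f)\frac Dn}+C_0\frac Dn\le\Big\{\frac{C_0^2}{4(\gamma-\omega)}+C_0\Big\}\frac Dn .
$$
So (3) is nonnegative once $L_n$ exceeds the constant in braces.

(b) Put $\beta=1-2\rho_1-\gamma>0$ and $I^*=I_j(f^*)$. The variable $\nabla_jf^*$ equals $2f^*(X)$ when $j$ is pivotal and zero otherwise. Hence (A4) gives $G_j(f^*)\ge\beta I^*$.

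Given the resampled coordinate, $f^*(X^{(j)})$ is a classifier based on $S^*\setminus\{j\}$. Therefore
$$
I^*\ge\mathbb E[Y\nabla_jf^*]\ge R_{S^*\setminus\{j\}}-R^* .
$$

Let $f=\bar f_{S^*,\sigma}$ and $e=\mathbb E|f-f^*|$. Since $r_j\ge1/\kappa$, we have $\mathbb E|\nabla_jf-\nabla_jf^*|\le(1+\kappa)e$. It follows that
$$
G_j(f)\ge\beta I^*-2(1+\kappa)e,\qquad I_j(f)\le I^*+(1+\kappa)e .
$$
With $C=C_0+C_0^2/(2\beta)$, (5) now gives
$$
G_{n,j}(f)\ge G_j(f)-\frac\beta2I_j(f)-C\frac Dn\ge\frac\beta2I^*-3(1+\kappa)e-C\frac Dn .
$$
If $C_2$ is large enough, the stated condition makes this larger than $L_nD/n$. ∎

### Proof of Theorem 8

(i) Work on the event of Lemma 1. By Lemma 7(a), $\hat S_A\subseteq S^*$ for large $n$.

Choose $\sigma\in\Sigma_n$ tending to zero so slowly that $L_nD(S^*,\sigma)/n\to0$, and let $f=\bar f_{S^*,\sigma}$. The function $a(\cdot)$ depends only on the fixed law of $(X_{S^*},Y)$. Lemma 2, together with Lemma 3 for $\alpha=0$, gives
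$$
\mathcal E(f)\le3a(\sigma)+4C_1\{D(S^*,\sigma)/n\}^{1/2}\to0 .
$$
Put $m_*=\mathbb E(Y\mid X_{S^*})$. Since $f$ depends only on $x_{S^*}$, we have $\mathcal E(f)=\mathbb E[|m_*||f-f^*|]$. Thus, for every $t>0$,
$$
\mathbb E|f-f^*|\le\mathcal E(f)/t+2\Pr(|m_*|\le t).
$$
As $m_*\ne0$ almost surely, $\mathbb E|f-f^*|\to0$. Each $R_{S^*\setminus\{j\}}-R^*$ with $j\in S^*$ is a fixed positive number, so Lemma 7(b) gives $S^*\subseteq\hat S_A$ for large $n$.

(ii) Put $h=1-2\rho$. The hypothesis gives $\rho_1>0$, $\omega>0$ and $\omega\ge1-2\rho_1\ge h$.

*Step 1: a family of distributions.* Write $X=(U,V)$. Let $U$ have law $W\,\mathrm{Unif}[0,1/3]+(1-W)\mu_0$, where $0<W\le\rho_1/4$. Given $U=u$, let $V$ have density $r(u,\cdot)$ with respect to $\mu_0$. By default $r=1$, with $m=-1$ for $u\in J_-$ and $m=1$ for all other $u$.

On disjoint intervals $B\subseteq[0,1/3]$ we allow two modifications.

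- *Active interval.* Set $r=1$ and $m(u,v)=\omega\chi(v)$.
- *Masked interval.* Cut $B$ into $N$ equal cells and give each cell a sign. Let $\zeta(u)$ equal this sign on the left half of the cell and its negative on the right half. Set
$$
(r,m)=\begin{cases}\big(\frac{2\kappa}{\kappa+1},\ \zeta(u)\big)&\text{if }\chi(v)=\zeta(u),\\[3pt]\big(\frac{2}{\kappa+1},\ h\zeta(u)\big)&\text{if }\chi(v)=-\zeta(u).\end{cases}
$$

Since $\zeta$ is balanced, $V$ has marginal law $\mu_0$. So $r$ is the density of $X$ with respect to the product of its marginals. Any two values of $r$ have ratio at most $\kappa$, which gives (A3).

The true model is $\{1\}$ if no interval is active, and $\{1,2\}$ otherwise. In both cases $|m|\ge h$ and $\mathbb E(Y\mid X_{S^*})\ne0$.

Feature 1 is pivotal with probability at least $(1-W)^2/2$, while the Bayes error is at most $W/2$. Its conditional error in (A4) is thus at most $4W\le\rho_1$. Feature 2 is pivotal only on active intervals, where the error is $(1-\omega)/2\le\rho_1$. Hence (A4) holds.

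*Step 2: masked intervals imitate active ones.* Given $U=u$, the pair $(V,Y)$ has density $(r+y\,rm)/2$. Averaging over $\zeta(u)=\pm1$ on a masked interval turns $r$ into $1$ and turns $rm$ into
$$
\frac{\kappa-h}{\kappa+1}\,\chi(v)=\omega\chi(v).
$$
These are exactly the values on an active interval.

Let $Q$ be a distribution in which $B$ is active. Let $P_\zeta$ be the same distribution with $B$ masked, using independent uniform signs. Conditionally on $U_1,\dots,U_n$, if no two of them share a cell of $B$, the sample has the same law under $Q^n$ and under the mixture of the $P_\zeta^n$. Therefore
$$
\mathrm{TV}(Q^n,\ \mathbb E_\zeta P_\zeta^n)\le n^2/N. \tag{12}
$$

*Step 3: a single bad distribution.* We use a diagonal argument of the kind that Sutherland (2026) applies to conditional independence. Suppose that $\hat S_n$ is consistent for every distribution in Step 1. Start from the default distribution $P_0$, with $n_0=1$.

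Given $P_{k-1}$ and $n_{k-1}$, choose an interval $B_k\subset[2^{-k}/3,\,2^{1-k}/3)$ with positive probability at most $2^{-k}/n_{k-1}$. Let $Q_k$ be $P_{k-1}$ with $B_k$ made active. By consistency, there is $n_k>n_{k-1}$ with
$$
Q_k(\hat S_{n_k}=\{1,2\})\ge1-2^{-k}.
$$
Apply (12) with $N=2^kn_k^2$. For some choice of signs, masking $B_k$ instead gives a distribution $P_k$ with
$$
P_k(\hat S_{n_k}=\{1,2\})\ge1-2\cdot2^{-k}.
$$

Let $P_\infty$ have all the $B_k$ masked in these ways. Its true model is $\{1\}$. It differs from $P_k$ only when $U\in\bigcup_{l>k}B_l$, an event of probability at most $2^{-k}/n_k$. Hence
$$
P_\infty(\hat S_{n_k}=\{1,2\})\ge1-3\cdot2^{-k}\to1,
$$
which contradicts consistency at $P_\infty$. ∎

### Proof of Theorem 9

(i) Condition (A4) holds with $\rho_1=\rho$. The inequality $\rho<1/(\kappa+2)$ gives $\omega<\kappa/(\kappa+2)<1-2\rho$, so Lemma 7 applies.

Let $\sigma$ be the smallest element of $\Sigma_n$ that is at least $n^{-1/(b+q)}$. On the event of Lemma 1, Lemmas 2 and 3 with $\theta=1$ give
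$$
\mathbb E|\bar f_{S^*,\sigma}-f^*|\le c_1\mathcal E(\bar f_{S^*,\sigma})\le C\{\sigma^b+D(S^*,\sigma)/n\}.
$$
Both $\sigma^b$ and $D(S^*,\sigma)/n$ are at most a constant times $(\log n)^{q+1}n^{-b/(b+q)}+\log p/n$. Since $R_{S^*\setminus\{j\}}-R^*\ge\Delta$ for every $j\in S^*$, Lemma 7 gives $\hat S_A=S^*$.

(ii) Use the family in the proof of Theorem 8(ii), with
$$
\rho_1=\rho,\qquad B=[0,1/3],\qquad N=n^3,\qquad W=N^{-b_0},
$$
for $n$ large enough that $W\le\rho/4$. If $p>2$, append independent uniform features.

Let $Q_n$ have $B$ active. Then $\tau\ge1/12$ on the support, so $Q_n\in\mathcal Q(b)$ for every $b>0$. Omitting feature 2 raises the risk by $\omega W$, and omitting feature 1 raises it by at least $1-2W$. Thus $\Delta\ge\omega n^{-3b_0}$.

Let $P_\zeta$ have $B$ masked. Its true model is $\{1\}$, and $\Delta\ge1-2W\ge1/2$. The half cells have length $1/(6N)$. For $t<1/12$, the left side of (A2) is therefore at most
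$$
W\min\{1,12Nt\}\le W(12Nt)^{b_0}=(12t)^{b_0}.
$$
For $t\ge1/12$ the bound is trivial. So $P_\zeta\in\mathcal Q(b_0)$ for every choice of signs.

Uniform consistency gives $\mathbb E_\zeta P_\zeta(\hat S_n=\{1\})\to1$. By (12), $Q_n(\hat S_n=\{1\})\to1$, whereas the true model of $Q_n$ is $\{1,2\}$. ∎
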